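# The Minimax Bias of Local Composite Quantile Regression in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local composite quantile regression (CQR) has been proposed for a time-dependent drift parameter on the basis of the Euler approximation. We show that for the diffusion itself, sampled at high frequency over a growing horizon, the estimator can be inconsistent, even in the Black–Scholes model. We then determine how far tuning can reduce its bias. We consider regular models with drift $\beta b$ and volatility $\sigma$, where $b/\sigma\ge1$, $|\sigma'|\le1$, and this pair has a limiting occupation law. The $q$ quantile levels and their real weights are symmetric, and may depend arbitrarily on the limiting error distribution. With the usual equally spaced levels, the minimax asymptotic bias lies between constant multiples of $1/q$ and $(\log q)^2/q$. With levels in a fixed interval $[p,1-p]$, it has exact order $(\log q)/\sqrt q$. With levels anywhere in $(0,1)$, it is $\exp\{-\pi\sqrt{q/2}+O(\log q)\}$.

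**Keywords:** Composite quantile regression, diffusion models, minimax bias, normal scale mixtures, exponential sums.

## 1. Introduction

CQR originates with Zou and Yuan (2008), and its local polynomial version with Kai, Li and Zou (2010). Li Wei (n.d.) applies it to a diffusion with a time-dependent drift parameter. That paper replaces the diffusion by its Euler scheme and obtains a bias of order $h^2$, where $h$ is the bandwidth. Here we keep the exact model
$$dX_t=\beta(t/T)\,b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad 0\le t\le T. \tag{1.1}$$
We rescale time and let $T\to\infty$, since by Girsanov's theorem the drift of a regular diffusion cannot be estimated consistently on a fixed horizon.

The skewness that the Euler scheme discards moves the quantiles of an increment by the same order as the drift does. For a single starting point this was shown by Armstrong and Brigo (2018): the median follows the Stratonovich drift, while the levels $\Phi(\pm1)$ recover the Itô drift. Smoothing in time, however, pools increments from many states and of many scales. We ask how well any $q$ quantiles of the pooled increments can recover $\beta$.

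Existing refinements of CQR choose weights from the error distribution. Bradic, Fan and Wang (2011) and Li and Li (2016) do so to reduce variance. Sun, Gai and Lin (2013) and Chen and Lin (2022) remove the bias caused by asymmetric errors, by requiring the weighted sum of the error quantiles to vanish. In (1.1) the limiting error law is symmetric, so for that law every symmetric rule meets their requirement. We show that a bias remains, and give its minimax size for three families of levels. To our knowledge no such bounds were available.

The proofs reduce the question to approximation by exponential sums. For unrestricted levels, the exponent is the one that Darrow (2026, Theorem 3.2) established for uniform approximation of $x^{-1/2}$ on a half-line. We do not claim that approximation law. Our construction for this case uses tapered quadrature, as his does, with the added control of a derivative.

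Section 2 defines the estimators and finds their limits. Section 3 discusses relative efficiency and states the minimax bounds. Section 4 contains the proofs.

## 2. Local estimation of the time-dependent parameter

We observe $X$ at times $t_i=i\Delta$. Fix $u_0\in(0,1)$, let $\beta_0=\beta(u_0)$, and put
$$Y_i=\frac{X_{t_{i+1}}-X_{t_i}}{\Delta\, b(X_{t_i})},\qquad x_i=\frac{t_i/T-u_0}{h},\qquad K_i=\frac{K(x_i)}{\sum_jK(x_j)}.$$
Write $k^*=q+1-k$. A *rule* consists of levels $0<\tau_1<\dots<\tau_q<1$ and real weights $w_k$ with
$$\tau_{k^*}=1-\tau_k,\qquad w_{k^*}=w_k,\qquad \sum_k w_k=1.$$
With $\rho_\tau(y)=y(\tau-1\{y<0\})$, let $(\hat\beta_{01},\dots,\hat\beta_{0q},\hat\beta_1)$ minimize
$$\sum_{k}\sum_iK_i\,\rho_{\tau_k}(Y_i-\beta_{0k}-\beta_1x_i). \tag{2.1}$$
The *midquantiles* and the estimator are
$$\bar\beta_k=\tfrac12(\hat\beta_{0k}+\hat\beta_{0k^*}),\qquad \hat\beta=\sum_kw_k\hat\beta_{0k}=\sum_kw_k\bar\beta_k .$$
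The estimator of Li Wei has $\tau_k=k/(q+1)$ and $w_k=1/q$. We call this the *standard rule*.

Throughout, $M$ is a positive constant whose value may change. Let $r=b/\sigma$ and $a=\sigma'$, with values $r_i,a_i$ at $X_{t_i}$. We assume the following.

**(A1)** $\beta$ is Lipschitz. The function $\sigma$ is positive and $C^1$, and $y(x)=\int^x dz/\sigma(z)$ maps the state interval onto $\mathbb R$. As functions of $y$, both $r$ and $a$ are bounded and Lipschitz, with $r\ge1$ and $|a|\le1$.

**(A2)** $K$ is a symmetric Lipschitz probability density on $\mathbb R$, supported in $[-1,1]$.

**(A3)** $\Delta\to0$, $h\to0$ and $Th/\log(1/\Delta)\to\infty$.

**(A4)** There is a random pair, also written $(r,a)$, such that for each continuous $\psi$ and each integer $j\ge0$,
$$\sum_iK_ix_i^j\psi(r_i,a_i)\to_P E\psi(r,a)\int x^jK(x)\,dx .$$

The bounds $1$ in (A1) fix the units of $b$ and of time. We regard $\beta$, $K$ and the sampling scheme as given, and call $(b,\sigma,X_0)$ a *model* if these assumptions hold. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and define
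$$F(c)=E\Phi(cr),\quad f(c)=E[r\varphi(cr)],\quad c_k=F^{-1}(\tau_k),\quad \eta(c)=\frac{E[a\,\varphi''(cr)]}{2f(c)}. \tag{2.2}$$
Here $F$ is the limiting pooled distribution of $\sqrt\Delta\,Y_i$. By uniqueness of Laplace transforms, knowing $F$ is equivalent to knowing the law $G$ of $r$.

**Theorem 2.1** *Under (A1)–(A4), for fixed $q$,*
$$\bar\beta_k\to_P\beta_0+\eta(c_k),\qquad \hat\beta\to_P\beta_0+\sum_kw_k\eta(c_k). \tag{2.3}$$
*The same holds for data-dependent rules converging in probability to the rule $(\tau,w)$.*

We call the last sum in (2.3) the *bias*.

## 3. Asymptotic relative efficiency and minimax bias

In the Black–Scholes model, $b(x)=x$ and $\sigma(x)=\sigma_0x$ with $0<\sigma_0\le1$. Both $r$ and $a$ are constant, so (A4) holds. The standard rule has bias
$$\frac{\sigma_0^2}{2}\Big\{\frac1q\sum_{k=1}^q\Phi^{-1}\Big(\frac k{q+1}\Big)^2-1\Big\}. \tag{3.1}$$
This is negative for every $q$. Indeed $(\Phi^{-1})^2$ is convex, so the average is at most the variance of a symmetrically truncated standard normal variable. The mean squared error of local linear least squares tends to zero (Lemma 4.1). Hence the asymptotic relative efficiency (ARE) of the standard rule is zero.

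**Table 3.1: The standard rule in the Black–Scholes model**

| | $q=1$ | $q=5$ | $q=9$ | $q=19$ |
|---|---|---|---|---|
| ARE reported by Li Wei for normal errors | 0.6968 | 0.9339 | 0.9659 | 0.9858 |
| Bias divided by $\sigma_0^2$ | −0.500 | −0.276 | −0.201 | −0.127 |
| ARE under (1.1) | 0 | 0 | 0 | 0 |

To measure what tuning can achieve, we give the statistician exact knowledge of $F$. For a family $\mathcal L$ of symmetric level vectors, define
$$B(\mathcal L)=\sup_G\ \inf_{\tau\in\mathcal L,\ w}\ \sup_{\text{models with }r\sim G}\ \Big|\sum_kw_k\eta(c_k)\Big| .$$
We consider three families:

- $\mathcal E_q$ contains only the levels $k/(q+1)$, $k=1,\dots,q$.
- $\mathcal T_{q,p}$ contains all symmetric choices of at most $q$ levels in $[p,1-p]$. This is the natural restriction when a proportion $p$ of extreme increments is to be discounted.
- $\mathcal A_q$ contains all symmetric choices of at most $q$ levels.

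**Theorem 3.1** *Fix $p\in(0,1/2)$. For models satisfying (A1)–(A4) and all sufficiently large $q$,*
$$\frac1{Mq}\le B(\mathcal E_q)\le \frac{M(\log q)^2}{q}, \tag{3.2}$$
$$\frac{\log q}{M_p\sqrt q}\le B(\mathcal T_{q,p})\le \frac{M_p\log q}{\sqrt q}, \tag{3.3}$$
$$\frac1{Mq^3}\,e^{-\pi\sqrt{q/2}}\le B(\mathcal A_q)\le Mq^3e^{-\pi\sqrt{q/2}}. \tag{3.4}$$
*Here $M$ is absolute and $M_p$ depends only on $p$. The standard rule satisfies the upper bound in (3.2), and positive weights suffice in (3.4). If the weights must be nonnegative, the minimax bias over $\mathcal T_{q,p}$ is at least $p/800$ for every $q$.*

Thus reweighting the standard rule improves its worst-case bias by at most a factor of order $(\log q)^2$. Moving the levels freely achieves bias $\epsilon$ with $(2/\pi^2+o(1))\log^2(1/\epsilon)$ levels, and this count is optimal. Inside $[p,1-p]$, the necessary and sufficient number has order $\epsilon^{-2}\log^2(1/\epsilon)$.

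The lower bounds do not depend on how the weights are obtained.

**Theorem 3.2** *For each of the three families and all sufficiently large $q$, let $\delta_q$ be half the lower bound in (3.2), (3.3) or (3.4), respectively. There is a law $G$ such that, for every $\tau$ in the family, some model with $r\sim G$ has*
$$\bar\beta_k\to_P\beta_0+\delta_q\qquad\text{for all }k.$$
*In that model, all symmetric weights that sum to one and are bounded in probability give bias $\delta_q$, however they depend on the data.*

These results concern bias only, with $T\to\infty$ taken before $q$ grows. They limit the pooled method (2.1) with symmetric levels chosen from $F$. They do not cover procedures that transform the process using $\sigma$, subtract an estimate of $\eta$, or use asymmetric rules centred on a mean-based pilot estimate.

## 4. Proof of results

We begin with four lemmas. Put $V_i=\sqrt\Delta\,Y_i$ and $H=Th$.

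**Lemma 4.1** *Under (A1)–(A3), for $j=0,1$ and uniformly for bounded $(\alpha,\gamma)$,*
$$\sum_iK_ix_i^j1\{V_i\le\alpha+\gamma x_i\}=\sum_iK_ix_i^j\Big\{\Phi(z_i)-\sqrt\Delta\big[\beta_0r_i\varphi(z_i)+\tfrac12a_i\varphi''(z_i)\big]\Big\}+o_P(\sqrt\Delta), \tag{4.1}$$
*where $z_i=r_i(\alpha+\gamma x_i)$. Moreover, local linear least squares converges to $\beta_0$ in mean square.*

*Proof.* The process $\xi_t=y(X_t)$ satisfies $d\xi=(\beta r-a/2)\,dt+dW$. Let $D$ and $\sqrt\Delta Z$ be the increments of $\xi$ and $W$ over $[t_i,t_{i+1}]$. Outside an event of conditional probability smaller than every power of $\Delta$, the oscillation of $W$ on this interval is at most $\Delta^{0.4}$. Since $d\log\sigma/dy=a$, we then have, for $|x_i|\le1$,
$$D=\sqrt\Delta Z+(\beta_0r_i-a_i/2)\Delta+O(\Delta^{1.4}+h\Delta),\qquad \frac{X_{t_{i+1}}-X_{t_i}}{\sigma(X_{t_i})}=D+\tfrac12a_iD^2+O(\Delta^{1.2}).$$
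Hence, with a uniform remainder,
$$V_i=\frac Z{r_i}+\sqrt\Delta\Big\{\beta_0+\frac{a_i(Z^2-1)}{2r_i}\Big\}+o(\sqrt\Delta). \tag{4.2}$$
The quadratic in $Z$ has derivative bounded away from zero on $|Z|\le\Delta^{-0.1}$. Inverting it shows that $P(V_i\le\alpha+\gamma x_i\mid\mathcal F_{t_i})$ equals the expression in braces in (4.1), up to a uniform $o(\sqrt\Delta)$.

We have $\sum K_i^2=O(\Delta/H)$. By Azuma's inequality, the martingale error at a fixed $(\alpha,\gamma)$ exceeds $\epsilon\sqrt\Delta$ with probability at most $2e^{-\epsilon^2H/M}$. By (A3), a union bound covers a grid of mesh $\Delta$. Between grid points we use monotonicity in $\alpha$, for the nonnegative weights $K_i$ and $K_i(1+x_i)$, together with $|x_i|\le1$. This costs $O(\Delta)$ and proves (4.1).

Finally, $|V_i|\le |D|e^{|D|}/\sqrt\Delta$ has bounded conditional moments. So (4.2) gives $E(Y_i\mid\mathcal F_{t_i})=\beta_0+o(1)$, with conditional variance $O(1/\Delta)$. Least squares therefore has mean squared error $o(1)+O(1/H)$. ∎

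**Lemma 4.2** *Let $\tilde r\ge1$ and $|\tilde a|\le1$ be Lipschitz functions of period one, and let $U$ be uniform on $[0,1]$. There is a model in which $(r,a)$ has the law of $(\tilde r(U),\tilde a(U))$.*

*Proof.* We first find a positive periodic $C^1$ function $v$ and a constant $J$ with
$$v'+J/v=2\beta_0\tilde r-\tilde a .$$
Let $A=1+\sup|2\beta_0\tilde r-\tilde a|$, $v(0)=10A$ and $|J|\le20A^2$. While $5A\le v\le15A$ we have $|v'|<5A$, so the solution stays in this range on $[0,1]$. It decreases for $J=20A^2$ and increases for $J=-20A^2$. Some intermediate $J$ gives $v(1)=v(0)$.

Let $u(y)$ solve $u'=v(u)$, and let $\Xi$ be increasing with $(\log\Xi')'=\tilde a(u(y))$. Define
$$\sigma(\Xi(y))=\Xi'(y),\qquad b(\Xi(y))=\tilde r(u(y))\,\Xi'(y).$$
Then (A1) holds, and $U_t=u(\xi_t)$ satisfies
$$dU_t=\{vv'+J/2+(\beta(t/T)-\beta_0)\tilde rv\}\,dt+v\,dW_t .$$

Let $\psi$ be continuous and periodic with mean zero. The equation $(v^2\chi'+J\chi)'=2\psi$ has a periodic $C^2$ solution. To see this, integrate once. If $J\ne0$, the resulting linear equation has a periodic solution because $\exp(-J\int_0^1v^{-2})\ne1$. If $J=0$, choose the constant of integration so that $\int_0^1\chi'=0$.

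Put $x(t)=(t/T-u_0)/h$. Itô's formula for $x(t)^jK(x(t))\chi(U_t)$ gives
$$\frac1H\int x(t)^jK(x(t))\psi(U_t)\,dt=O(H^{-1}+h)+O_P(H^{-1/2}).$$
By uniform continuity, the Riemann sum differs from this integral by $o_P(1)$. This proves (A4). ∎

For a rule, put $\lambda_k=w_k/f(c_k)$ and
$$m(t)=t\sum_k\lambda_k\varphi(c_kt). \tag{4.3}$$
Then $Em(r)=1$ and $m'(t)=-\sum_k\lambda_k\varphi''(c_kt)$. The bias is $-\frac12E[a\,m'(r)]$, so
$$\sup_{\text{models with }r\sim G}|\text{bias}|\le\tfrac12E|m'(r)|. \tag{4.4}$$
Equality holds if $G$ is supported on a compact interval in $[1,\infty)$ and has a density bounded away from zero there. In that case $\tilde r(u)=G^{-1}(2\operatorname{dist}(u,\mathbb Z))$ is Lipschitz, and we apply Lemma 4.2 with $\tilde a=-\tanh(Nm'(\tilde r))$ and let $N\to\infty$. All laws in our lower bounds are of this kind.

**Lemma 4.3** *Let $g(x)=\sum_{j=1}^n g_je^{-\mu_jx}$, with $n\le q$ and distinct $\mu_j\ge0$. Norms are taken on $[0,\infty)$.*

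*(a) If $|g|\le1$ on $[0,\ell]$, then $|g(x)|\le3^{qx/\ell}$ for all $x\ge0$.*

*(b) $\|g'\|_\infty\le11\big(\sum_j\mu_j\big)\|g\|_\infty$.*

*(c) If $0<\mu_j\le\mu$ for all $j$, and $1\le d\le q$, then*
$$\|g^{(d)}\|_\infty\le\sqrt{8q\mu}\,\frac{(4q\mu)^d}{d!}\,\|g\|_2 .$$

*Proof.* (a) Fix $x_0\in[0,\ell/q)$. Define
$$u_{0,s}=g(x_0+s\ell/q),\qquad u_{j,s}=u_{j-1,s+1}-e^{-\mu_j\ell/q}u_{j-1,s}.$$
Then $u_{n,s}=0$, $|u_{j,0}|\le2^j$ and $|u_{j,s+1}|\le|u_{j,s}|+|u_{j+1,s}|$. Induction on $s$ gives $|u_{j,s}|\le2^j3^s$.

(b) This is the inequality of Newman (1976).

(c) We use an orthonormal basis, following Borwein, Erdélyi and Zhang (1994). Apply Gram–Schmidt to the exponentials to obtain $e_1,\dots,e_n$. The matrix $D$ of differentiation is triangular with diagonal entries $-\mu_j$. Integration by parts gives $D_{jl}+D_{lj}=-e_j(0)e_l(0)$. Thus $e_j(0)^2=2\mu_j$, and every entry has modulus at most $2\mu$.

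The $d$th power of the triangular matrix of ones has row and column sums at most $\binom{n+d-1}{d}\le(2q)^d/d!$. Hence $\|D^d\|\le(4q\mu)^d/d!$. Finally, every $u$ in the span satisfies $\|u\|_\infty^2\le2\|u\|_2\|u'\|_2\le8q\mu\|u\|_2^2$. Apply this to $u=g^{(d)}$. ∎

For $R\ge2$ and $0\le p<1/2$, put $\ell=4qR^2$ and define a law $G_{R,p}$ as follows. With probability $p$, $r$ is uniform on $[1,2]$. Otherwise it has density proportional to $e^{-(t-1)/R}$ on $[1,\sqrt{1+\ell}]$. The latter density lies between $e^{-(t-1)/R}/R$ and $2/R$. Therefore, for $c>0$,
$$1-F(c)\le\frac p2+\frac2R\int_0^\infty\{1-\Phi(ct)\}\,dt\le\frac p2+\frac1{Rc}. \tag{4.5}$$

**Lemma 4.4** *Suppose that $r\sim G_{R,p}$ and that a rule with at most $q$ levels has $\frac12E|m'(r)|\le1/(100R)$. Then $|m(1)-1|\le1/50$. The function*
$$g(x)=e^{-x/R^2}\,\frac{m(\sqrt{1+x})}{\sqrt{1+x}}$$
*is an exponential sum with exponents $\mu_k=c_k^2/2+R^{-2}$, and*
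$$\|g\|_\infty\le6,\qquad\|g\|_2\le9R,\qquad\|g'\|_\infty\ge1/10 .$$

*Proof.* The tail $P(r>t)$ is at most $R$ times the density of $r$ at $t$. Since $Em(r)=1$,
$$|1-m(1)|\le\int_1^\infty|m'(t)|P(r>t)\,dt\le R\,E|m'(r)|\le1/50 .$$
On its support, the density of $r$ is at least $e^{-(t-1)/R}/(2R)$. Hence $|m(t)-m(1)|\le e^{(t-1)/R}/25$ there. In particular $g(0)\ge0.98$ and $g(3)\le0.55$, which gives the bound on $g'$.

It also follows that $|e^{x/R^2}g(x)|\le2e^{\sqrt x/R}$ on $[0,\ell]$. For $x>\ell$, Lemma 4.3(a) bounds this function by $2e^{\sqrt\ell/R}3^{x/(4R^2)}$. So for all $x\ge0$,
$$|g(x)|\le2\exp\Big(\frac{\sqrt x}R-\frac x{2R^2}\Big)\le6e^{-x/(4R^2)} .$$
The remaining two bounds follow. ∎

### Proof of Theorem 2.1

Write $\alpha_k=\sqrt\Delta\,\beta_{0k}$ and $\gamma=\sqrt\Delta\,\beta_1$. After multiplication by $\sqrt\Delta$ and subtraction of its value at zero, the loss (2.1) becomes
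$$\sum_k\sum_iK_i\int_0^{\alpha_k+\gamma x_i}(1\{V_i\le y\}-\tau_k)\,dy .$$
By polynomial approximation, (A4) extends to continuous functions of $(x_i,r_i,a_i)$. With (4.1), the loss therefore converges pointwise in probability to
$$\sum_k\int K(x)\int_0^{\alpha_k+\gamma x}(F(y)-\tau_k)\,dy\,dx .$$
The unique minimizer of this limit is $\alpha_k=c_k$, $\gamma=0$. The convexity lemma of Pollard (1991) gives uniform convergence on compact sets, and hence $\hat\alpha_k\to_Pc_k$ and $\hat\gamma\to_P0$.

The conditional laws of the $V_i$ are continuous, by Girsanov's theorem. So almost surely no line contains three of the points $(x_i,V_i)$, and the first-order conditions hold up to $O(\max K_i)=o(\sqrt\Delta)$. Put
$$A_{jk}=\sum_iK_ix_i^j\{\Phi(r_i(\hat\alpha_k+\hat\gamma x_i))-\tfrac12\}.$$
Using (4.1), $\sum_k(\tau_k-\frac12)=0$ and $\int xK(x)\,dx=0$, these conditions read
$$A_{0k}=\tau_k-\tfrac12+\sqrt\Delta f(c_k)\{\beta_0+\eta(c_k)\}+o_P(\sqrt\Delta),\qquad\sum_kA_{1k}=o_P(\sqrt\Delta).$$
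Let $\bar\alpha_k=\sqrt\Delta\,\bar\beta_k$. Since $\Phi-\frac12$ is odd, the mean value theorem gives
$$A_{jk}+A_{jk^*}=2\sum_iK_ix_i^j(\bar\alpha_k+\hat\gamma x_i)\{r_i\varphi(r_ic_k)+o_P(1)\},$$
with remainder uniform in $i$. Both $f$ and $\eta$ are even. With $S=\sqrt\Delta+|\hat\gamma|+\sum_k|\bar\alpha_k|$, we obtain
$$\bar\alpha_k=\sqrt\Delta\{\beta_0+\eta(c_k)\}+o_P(1)S,\qquad\hat\gamma=o_P(1)S.$$
Thus $S=O_P(\sqrt\Delta)$, and (2.3) follows. The argument uses only the exact symmetry of the levels and their convergence, so it covers data-dependent rules. ∎

### Proof of Theorem 3.1

*Step 1: the lower bounds for $\mathcal E_q$ and for nonnegative weights.* Take $G_{R,0}$ and put $p_k=\min(\tau_k,1-\tau_k)$. By (4.5), $|c_k|\le1/(Rp_k)$, so $\mu_k\le(Rp_k)^{-2}$.

For the equally spaced levels, $\sum p_k^{-2}\le4(q+1)^2$. If the worst-case bias were at most $1/(100R)$, Lemmas 4.3(b) and 4.4 would give $1/10\le264(q+1)^2/R^2$. This fails for $R=52(q+1)$, which proves the lower bound in (3.2).

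For nonnegative weights and levels in $[p,1-p]$, the same supposition gives $|g'|\le(\max\mu_k)\,g\le6/(pR)^2$. This contradicts Lemma 4.4 for $R=8/p$, and gives the bound $p/800$.

*Step 2: the lower bound for $\mathcal T_{q,p}$.* Set
$$d=\lfloor(\log q)/10\rfloor,\qquad\theta=e^{-14},\qquad R=\frac{\sqrt{12q/\theta}}{pd},$$
and take $G_{R,p}$. Suppose that some rule has worst-case bias at most $1/(100R)$. By (4.5), $|c_k|\le2/(pR)$. The exponents of $g$ are therefore at most $\mu=3/(pR)^2$, and $4q\mu=\theta d^2$. Lemmas 4.3(c) and 4.4 give
$$\|g^{(d)}\|_\infty\le M_p\sqrt q\,(\theta d^2)^d/d! .$$

Let $\psi(x)=m(1)(1+x)^{-1/2}e^{-x/R^2}$. The density of $r$ is at least $p$ on $[1,2]$, so $|g-\psi|\le1/(pR)$ on $[0,1]$. All terms in the Leibniz expansion of $\psi^{(d)}$ have the same sign. Keeping the term that differentiates only $(1+x)^{-1/2}$ gives $|\psi^{(d)}|\ge\frac12d!\,4^{-d}$ on $[0,1]$.

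Now take $d$th differences at $0$ with step $1/d$. Such a difference equals $d^{-d}$ times a value of the $d$th derivative in $[0,1]$. Using $d!\ge(d/e)^d$, we get
$$\tfrac12(4e)^{-d}\le M_p\sqrt q\,(e\theta)^d+\frac{2^d}{pR}.$$
Multiply by $(4e)^d$. Since $(4e^2\theta)^d\le e^{10}/q$ and $(8e)^d\le q^{0.31}$, the right side then tends to zero, while the left side is $1/2$. This contradiction proves the lower bound in (3.3).

*Step 3: the lower bound for $\mathcal A_q$.* Let $n=\lceil q/2\rceil$ and $L=\pi\sqrt n+1$, and let $\log r$ be uniform on $[0,L]$. If a rule has worst-case bias $B$, then $|m(t)-m(1)|\le2BLt$ on $[1,e^L]$. We may assume $2BLe^L\le1/2$, as otherwise the bound holds. Then $Em(r)=1$ gives $m(1)\ge1/2$. The function $g(x)=m(\sqrt x)/(m(1)\sqrt x)$ is a sum of at most $n$ exponentials, and
$$|g(x)-x^{-1/2}|\le4BL\qquad(1\le x\le e^{2L}).$$

Put $s_j=e^{2\pi(\sqrt n-\sqrt j)}$ for $0\le j\le n$. The matrix $(g(s_j+s_l))$ has rank at most $n$. Choose a null vector $\omega$ and an index $i$ with $|\omega_i|=\max_j|\omega_j|=1$. Then
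$$Q:=\sum_{j,l}\frac{\omega_j\omega_l}{\sqrt{s_j+s_l}}\le4(n+1)^2BL. \tag{4.6}$$
On the other hand, with $y_j=s_j+u/2$,
$$Q=\frac1\pi\int_0^\infty u^{-1/2}\int_0^\infty\Big(\sum_j\omega_je^{-y_jt}\Big)^2dt\,du .$$
By the Cauchy determinant formula, the squared $L^2$ distance from $e^{-y_it}$ to the span of the other exponentials is
$$\frac1{2y_i}\prod_{j\ne i}\Big(\frac{y_i-y_j}{y_i+y_j}\Big)^2 .$$
For $u\le s_i/n$ we have $y_i+y_j\le(1+1/n)(s_i+s_j)$. Integrating over this range gives
$$Q\ge\frac1{M\sqrt{ns_i}}\prod_{j\ne i}\tanh^2\big(\pi|\sqrt j-\sqrt i|\big).$$
Let $\kappa(y)=-\log\tanh(\pi|y|)$, whose integral over $\mathbb R$ is $\pi/4$. By monotonicity on each side of $i$,
$$\sum_{j\ne i}\kappa(\sqrt j-\sqrt i)\le\int_0^\infty\kappa(\sqrt t-\sqrt i)\,dt\le2\int_{\mathbb R}(\sqrt i+|y|)\kappa(y)\,dy\le\frac{\pi\sqrt i}2+M .$$
Hence $Q\ge M^{-1}n^{-1/2}e^{-\pi\sqrt n}$. With (4.6), this gives $B\ge M^{-1}n^{-3}e^{-\pi\sqrt n}$, as required.

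*Step 4: the upper bound for the standard rule.* For $c\ge0$, let $E_c$ be expectation reweighted by $r\varphi(cr)/f(c)$. Then $2\eta(c)=E_c[a(c^2r-1/r)]$. For $\psi$ not depending on $c$ we have $\frac d{dc}E_c\psi=-c\operatorname{Cov}_c(\psi,r^2)$. Consequently
$$\Big|\frac d{dc}E_c\frac ar\Big|\le2cE_cr+\frac d{dc}E_c\frac1r,\qquad\Big|\frac d{dc}E_c[ac^2r]\Big|\le2cE_cr+2c^3E_cr^3. \tag{4.7}$$

Since $r\ge1$, we have $c_q\le\sqrt{2\log(q+1)}$. Since $1-\Phi\le2\varphi$ on $[0,\infty)$, we also have $f\ge1/(2q+2)$ on $[0,c_q]$. On this interval $E_ce^{c^2r^2/4}\le M/(cf(c))\le Mq/c$, and so
$$E_c(cr)^3\le M\{1+\log^{3/2}(Mq/c)\}.$$
Integrating (4.7) and using $|\eta(0)|\le1/2$, we see that the supremum and total variation of $\eta$ on $[-c_q,c_q]$ are at most $M(\log q)^2$. Therefore
$$\frac1{q+1}\sum_k\eta(c_k)=\int_{-c_q}^{c_q}\eta(c)f(c)\,dc+O\Big(\frac{(\log q)^2}q\Big).$$
The integral equals $E[a\varphi'(z)/r]$ with $z=c_qr$. Use $z\varphi(z)\le(1+z^2)(1-\Phi(z))$ when $z^2\le4\log q$, and bound $z\varphi(z)$ directly otherwise. The integral is then $O((\log q)/q)$. All constants are absolute, which proves (3.2).

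The last two steps use the following consequence of (4.4). Suppose that symmetric points $c_k$ and coefficients $\lambda_k$ make the function (4.3) positive on $[1,\infty)$. Then the rule
$$\tau_k=F(c_k),\qquad w_k=\frac{\lambda_kf(c_k)}{\sum_j\lambda_jf(c_j)}\qquad\text{has}\qquad|\text{bias}|\le\frac{\sup_{t\ge1}|m'(t)|}{2\inf_{t\ge1}m(t)}. \tag{4.8}$$
In both steps $n=\lfloor(q-1)/2\rfloor$, and we label the points $0,\pm c_1,\dots,\pm c_n$.

*Step 5: the upper bound for $\mathcal T_{q,p}$.* Let $\sqrt\delta=10(\log n)/n$, and consider $(1-y)^{-1/2}$ on $[0,1-\delta/2]$. It is analytic and bounded by $2/\sqrt\delta$ inside the Bernstein ellipse through $1-\delta/4$, whose parameter is at least $1+\sqrt\delta$. Its Chebyshev truncation $P$ of degree $n$ therefore has errors, in value and in derivative, at most
$$M\delta^{-1/2}\sum_{j>n}j^2(1+\sqrt\delta)^{-j}\le Mn^4e^{-n\sqrt\delta/2}\le1/2$$
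for large $n$.

Put $m(t)=sP(e^{-s^2})$ with $s=\sqrt\delta\,t$. This has the form (4.3) with $c_j=\sqrt{2j\delta}$. The function $s(1-e^{-s^2})^{-1/2}$ is at least one and has bounded derivative on $(0,\infty)$. Hence $m\ge1/2$ and $|m'|\le M\sqrt\delta$ on $[1,\infty)$.

If $F(c_n)\le1-p$, the rule (4.8) is allowed, and its bias is $O((\log q)/q)$. If $F(c_n)\ge1-p$, then $c_nf(0)\ge1/2-p$. In that case the median alone has bias of modulus at most
$$\frac{\varphi(0)}{2f(0)}\le\frac{c_n}{1-2p}\le\frac{M_p\log q}{\sqrt q}.$$
This proves (3.3).

*Step 6: the upper bound for $\mathcal A_q$.* Let $\varepsilon=ne^{-\pi\sqrt n}$ and $c(s)=\varepsilon e^{\pi\sqrt s}$, and put $c_k=c(k)$. Give the point $0$ the coefficient $\varepsilon$, and each of $\pm c_k$ the coefficient $c'(k)=\pi c_k/(2\sqrt k)$.

If $tc_1\ge1$, the term at zero gives $m(t)\ge e^{-\pi}\varphi(0)$. For any other $t\ge1$, some $tc_k$ lies in $[e^{-\pi/2},1]$, because $c_n=n$ and $c_{k+1}/c_k\le e^{\pi/2}$. Hence $m\ge1/(M\sqrt n)$ on $[1,\infty)$.

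Fix $t\ge1$ and put $\Psi(s)=\varphi''(tc(s))c'(s)$. Then
$$m'(t)=\varepsilon\varphi(0)-2\sum_{k=1}^n\Psi(k),\qquad\int_{1/2}^{n+1/2}\Psi(s)\,ds=\big[-c\,\varphi(tc)\big]_{c(1/2)}^{c(n+1/2)}=O(\varepsilon).$$
We compare the sum and the integral by the classical contour method (Trefethen and Weideman, 2014; Darrow, 2026, Lemma 3.3). Let $\Gamma$ be the image under $s=z^2/\pi^2$ of the boundary of the rectangle
$$\pi\sqrt{1/2}\le\operatorname{Re}z\le\pi\sqrt{n+1/2},\qquad|\operatorname{Im}z|\le\pi/4-1/n .$$
It encloses exactly the integers $1,\dots,n$. It stays a fixed distance from all integers, since on the images of the vertical sides $\operatorname{Re}s$ is within $1/16$ of a half-integer. Apply the residue theorem to $\Psi(s)\cot\pi s$, and deform the real integral onto the upper and lower halves of $\Gamma$. This gives
$$\Big|\sum_{k=1}^n\Psi(k)-\int_{1/2}^{n+1/2}\Psi\Big|\le M\oint|\varphi''(t\varepsilon e^z)|\,\varepsilon e^{\operatorname{Re}z}\,e^{-2\pi|\operatorname{Im}s|}\,|dz| .$$

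For $|\arg\zeta|\le\pi/4-1/n$ we have $|\varphi''(\zeta)|\le(1+|\zeta|^2)e^{-|\zeta|^2/(2n)}\le2n$. The sides contribute as follows, for large $n$.

- On the horizontal sides, $2\pi|\operatorname{Im}s|\ge\operatorname{Re}z-1$, so they contribute $O(n^{3/2}\varepsilon)$.
- The left side contributes $O(n\varepsilon)$.
- On the right side, $n\le\varepsilon e^{\operatorname{Re}z}\le2n$, so it contributes $O(n^3e^{-n/2})=O(\varepsilon)$.

Thus $|m'|\le Mn^{3/2}\varepsilon$ on $[1,\infty)$. By (4.8), the bias is at most $Mn^3e^{-\pi\sqrt n}$. This proves (3.4). ∎

The rules in Steps 5 and 6 can be computed from the data. Let $\hat F(c)=\sum_iK_i1\{V_i\le c\}$. In (4.8), use the levels $\{1+\hat F(c_k)-\hat F(-c_k)\}/2$, and replace $f$ by a symmetrized difference quotient of $\hat F$ with step $\Delta^{1/4}$. Both are consistent by (4.1) and (A4), so Theorem 2.1 applies. The choice between the two rules in Step 5 is also consistent unless $F(c_n)=1-p$, and in that case both satisfy the bound.

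### Proof of Theorem 3.2

Take $G$ from Step 1, 2 or 3, with the function $\tilde r$ given after (4.4), and fix $\tau$ in the family. Let $\mathcal C$ be the set of vectors $(\eta(c_k))_k$ obtained from Lemma 4.2 as $\tilde a$ varies. This set is convex and symmetric about zero. We use the separation argument behind Smolyak's lemma in optimal recovery (see Traub, Wasilkowski and Woźniakowski, 1988).

Suppose that $2\delta_q\mathbf 1$ is not in the closure of $\mathcal C$. Then some vector $w$ satisfies
$$2\delta_q\sum_kw_k>\sup_{x\in\mathcal C}w\cdot x\ge0 .$$
Normalize $w$ to sum to one, and symmetrize it. Symmetrizing changes neither side, because $\eta$ is even. The resulting rule has $\frac12E|m'(r)|<2\delta_q$, which contradicts the lower bound proved for $G$.

So $2\delta_q\mathbf 1$ lies in the closure of $\mathcal C$. Zero lies in its relative interior, and therefore $\delta_q\mathbf 1\in\mathcal C$. Theorem 2.1, applied to the corresponding model, gives the result. ∎

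## References

Armstrong, J. and Brigo, D. (2018). *Intrinsic stochastic differential equations as jets.* Proc. R. Soc. A, **474**: 20170559. arXiv:1602.03931.

Borwein, P., Erdélyi, T. and Zhang, J. (1994). *Müntz systems and orthogonal Müntz–Legendre polynomials.* Trans. Amer. Math. Soc., **342**: 523–542.

Bradic, J., Fan, J. and Wang, W. (2011). *Penalized composite quasi-likelihood for ultrahigh dimensional variable selection.* J. R. Statist. Soc. B, **73**: 325–349.

Chen, Y. and Lin, L. (2022). *Global bias-corrected divide-and-conquer by quantile-matched composite for general nonparametric regressions.* arXiv:2201.12597.

Darrow, D. (2026). *Sharp Gaussian approximation on the line.* arXiv:2612.31705.

Kai, B., Li, R. and Zou, H. (2010). *Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression.* J. R. Statist. Soc. B, **72**: 49–69.

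Li, D. and Li, R. (2016). *Local composite quantile regression smoothing for Harris recurrent Markov processes.* J. Econometrics, **194**: 44–56.

Li Wei (n.d.). *Revealing the limiting characteristics of regional composite quantile regression within diffusion models.*

Newman, D. J. (1976). *Derivative bounds for Müntz polynomials.* J. Approx. Theory, **18**: 360–362.

Pollard, D. (1991). *Asymptotics for least absolute deviation regression estimators.* Econometric Theory, **7**: 186–199.

Sun, J., Gai, Y. and Lin, L. (2013). *Weighted local linear composite quantile estimation for the case of general error distributions.* J. Statist. Plann. Inference, **143**: 1049–1063.

Traub, J. F., Wasilkowski, G. W. and Woźniakowski, H. (1988). *Information-Based Complexity.* Academic Press.

Trefethen, L. N. and Weideman, J. A. C. (2014). *The exponentially convergent trapezoidal rule.* SIAM Rev., **56**: 385–458.

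Zou, H. and Yuan, M. (2008). *Composite quantile regression and the oracle model selection theory.* Ann. Statist., **36**: 1108–1126.
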